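# A Short Proof of Consistency and Asymptotic Normality for U-Statistics-Based Generalized Estimating Equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chen et al. (2024) base causal inference for the Mann-Whitney-Wilcoxon rank sum test on U-statistics-based generalized estimating equations (UGEE). Their main theorem states that the UGEE estimator is consistent and asymptotically normal, also when the working correlation is estimated. Existing arguments need a separate asymptotic analysis of the effect of estimating that correlation.

We replace this analysis by an exact identity: the equation with an estimated correlation is a linear combination of finitely many equations with known correlations. One bound on an expectation and Banach's fixed point theorem then give existence, uniqueness, consistency and the limit law. The proof uses no second derivative, no derivative in the correlation parameter and no rate for its estimator. We also clarify when the unbiasedness required by the theorem holds in the rank sum problem.

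**KEYWORDS**
Contraction Mapping, Double Robustness, Functional Response Models, U-statistics, Working Correlation

## 1. Introduction

The Mann-Whitney-Wilcoxon rank sum test compares two groups through the probability that an outcome from one does not exceed an outcome from the other. Without randomization, this probability must be adjusted for confounding. Wu et al. (2014) [1] did so by inverse probability weighting, and Mao (2018) [2] and Zhang et al. (2019) [3] gave doubly robust versions. Chen et al. (2024) [4] estimate the effect jointly with both nuisance models, using a functional response model (FRM) and its UGEE [5]. Their Theorem 1 gives consistency and asymptotic normality. A proof must produce a root of a nonlinear system, and it must account for estimating the working correlation parameter $\alpha$.

Chen et al. use second-order Taylor expansions in four stages: consistency and normality, each for known and for estimated $\alpha$. As in Liang and Zeger (1986) [6], they differentiate in $\alpha$, show that the derivative has mean zero, and use a $\sqrt n$ rate for $\widehat\alpha$. They infer the existence of a root from the signs of a vector function at two points. This inference fails in dimension two: $(x+y+1,\,x+y-1)$ has negative coordinates at $(-1,-1)$, positive coordinates at $(1,1)$, and no zero.

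Yuan and Jennrich (1998) [7] and Jacod and Sørensen (2018) [8] obtain roots of general estimating equations by contraction. Kuchibhotla (2018) [9] obtains the root and its linear expansion together in this way. This is the shortest complete route to the theorem that we know in the literature. However, its hypotheses must be verified for the equation containing $\widehat\alpha$, so the analysis in $\alpha$ remains to be done.

For ordinary generalized estimating equations, Balan and Schiopu-Kratina (2005) [10] need only consistency of the estimated correlation. They compare the estimated equation with a reference equation in two propositions, one for the function and one for its derivative. They then obtain a root from a topological lemma and expand again for normality. Their setting allows martingale dependence, but does not include U-statistics.

In this paper we remove the separate analysis in $\alpha$. The estimating function is linear in the inverse working correlation, and these inverses span a finite-dimensional space. We choose a basis from the working family itself, so that each basis equation already satisfies the hypotheses. We then normalize by the mean Jacobian at $\widehat\alpha$, so that $\widehat\alpha$ enters only through bounded coefficients. Expanding an inverse correlation in a basis is an idea of Qu, Lindsay and Li (2000) [11], who used it to construct a different estimator. Random linear combinations of fixed moment equations appear in Hansen (1982) [12]. The contraction step follows [7–9], and the projection is Hoeffding's [13]. Our contribution is the arrangement of these ideas into one short argument.

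Section 2 recalls the causal effect, and Section 3 states the theorem. Section 4 examines its unbiasedness hypothesis in the rank sum problem. Section 5 compares the arguments. The proof is in Appendix A.

## 2. Causal Effect and Doubly Robust Response

Let $X_i=(y_{i1},y_{i0},z_i,\mathbf w_i)$, $1\le i\le n$, be independent and identically distributed. Here $y_{i1},y_{i0}$ are potential outcomes, $z_i\in\{0,1\}$ is the treatment, and $\mathbf w_i$ are covariates with $y_{ik}\perp z_i\mid\mathbf w_i$ for $k=0,1$. The causal effect is

$$\delta=E(I_{ij}),\qquad I_{ij}=I(y_{i1}\le y_{j0}),\quad i\ne j. \tag{1}$$

Let $\pi_i=\pi(\mathbf w_i;\eta)\in(0,1)$ be a model for $E(z_i\mid\mathbf w_i)$, and let $g_{ij}=g(\mathbf w_i,\mathbf w_j;\gamma)$ be a model for $E(I_{ij}\mid\mathbf w_i,\mathbf w_j)$. Put

$$\phi_{ij}=g_{ij}+\frac{z_i(1-z_j)}{\pi_i(1-\pi_j)}\,(I_{ij}-g_{ij}). \tag{2}$$

Write $\lambda=(\eta,\gamma,t)$, where $t$ is a candidate value of $\delta$. The response and mean function used in [4] are

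$$\mathbf f=\tfrac12\big(z_i+z_j,\ I_{ij}+I_{ji},\ \phi_{ij}+\phi_{ji}\big)^\top,\qquad \mathbf h=\tfrac12\big(\pi_i+\pi_j,\ g_{ij}+g_{ji},\ 2t\big)^\top. \tag{3}$$

The theorem does not depend on this particular choice, so we state it for a general FRM.

## 3. Inference for Functional Response Models

A *kernel* is a symmetric function $k(X_i,X_j)$ of two subjects. We write

$$\mathbb U_nk=\binom n2^{-1}\sum_{i<j}k(X_i,X_j),\qquad Ek=Ek(X_1,X_2).$$

The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $\partial$ denotes the Jacobian in $\lambda\in\mathbb R^q$. All given sets and functions are measurable.

An FRM consists of $\mathbb R^s$-valued kernels $\mathbf f(\lambda)$ and $\mathbf h(\lambda)$, the second depending only on the covariates, such that at the true value $\theta$

$$E\{\mathbf f(\theta)\mid\mathbf w_i,\mathbf w_j\}=\mathbf h(\theta). \tag{4}$$

Let $S=\mathbf f-\mathbf h$, $D=(\partial\mathbf h)^\top$ and $M=(\partial S)^\top$. As in [4, (15)], the working covariance is $V=A^{1/2}R(a)A^{1/2}$. The kernel $A$ is a positive diagonal matrix depending on $\lambda$ and the covariates. The matrix $R(a)$ is a nonsingular correlation matrix depending only on a parameter $a$. Set

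$$u(\lambda,a)=DV^{-1}S=DA^{-1/2}\,R(a)^{-1}A^{-1/2}S. \tag{5}$$

Given an estimator $\widehat\alpha$, which may depend on the whole sample, the UGEE is

$$\mathbb U_nu(\lambda,\widehat\alpha)=0. \tag{6}$$

Let $N$ be an open ball centered at $\theta$. Let $\mathcal A$ be a set containing $\alpha$ with $P(\widehat\alpha\in\mathcal A)\to1$. If $\alpha$ is known, take $\widehat\alpha=\alpha$ and $\mathcal A=\{\alpha\}$. We assume the following.

* **(C1)** For each $a\in\mathcal A$, $Eu(\theta,a)=0$ and $E|u(\theta,a)|^2<\infty$.
* **(C2)** For each $a\in\mathcal A$, $u(\cdot,a)$ is continuously differentiable on $N$, and $E\sup_{\lambda\in N}|\partial u(\lambda,a)|<\infty$.
* **(C3)** The matrices $B(a)=E\,\partial u(\theta,a)$ are invertible, $B(a)^{-1}$ and $R(a)^{-1}$ are bounded on $\mathcal A$, and $R$ is continuous at $\alpha$.

Part 1 of Appendix A checks that the assumptions used in [4] imply (C1)–(C3). It also checks that $B(\alpha)$ is then the matrix $E(DV^{-1}M^\top)$ of [4].

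**Theorem 1.** *Let*

$$\mathbf v_1=E\{u(\theta,\alpha)\mid X_1\},\qquad \Sigma=Var(\mathbf v_1),\qquad B=B(\alpha).$$

*Under (C1)–(C3), there is a sequence $\widehat\theta$ that solves (6) with probability tending to one and has the following properties.*

1. *It is consistent, and $\widehat\theta-\theta=O_p(n^{-1/2})$. Every consistent sequence of roots equals $\widehat\theta$ with probability tending to one.*
2. *If $\widehat\alpha\to_p\alpha$, in particular if $\sqrt n(\widehat\alpha-\alpha)=O_p(1)$, then*

$$\sqrt n(\widehat\theta-\theta)\to_d N\big(0,\ 4B^{-1}\Sigma B^{-\top}\big). \tag{7}$$

## 4. Application

Both our proof and that of [4] use unbiasedness of the UGEE, which follows from (4). In the text preceding their theorem, Chen et al. assert that unbiasedness holds for (3) whenever either working model is correct. This assertion is false for their weights. We give an example and then a valid doubly robust statement. Neither is needed for the proof of Theorem 1.

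### 4.1. Correct Working Models Do Not Imply Unbiasedness

The third working variance in [4] is

$$A_3=\frac14\left\{\frac{g_{ij}(1-g_{ij})}{\pi_i(1-\pi_j)}+\frac{g_{ji}(1-g_{ji})}{\pi_j(1-\pi_i)}\right\}. \tag{8}$$

For $R=I$, the last coordinate of $u$ is $(f_3-t)/A_3$.

Let $w_i,z_i$ be Bernoulli$(1/2)$ and $\epsilon_{i0},\epsilon_{i1}$ be standard normal, all independent. Put $y_{i0}=\epsilon_{i0}$ and $y_{i1}=\epsilon_{i1}-\sqrt2\,bw_i$, where $\Phi(b)=3/4$ and $\Phi$ is the standard normal distribution function. The logistic propensity model and the probit outcome model are both correct, with $\pi_i=1/2$ and $g_{ij}=\Phi(bw_i)$. Also $\delta=5/8$.

For $w_i+w_j=0,1,2$, the conditional mean of $f_3$ is $1/2,\ 5/8,\ 3/4$, and $A_3$ is $1/2,\ 7/16,\ 3/8$. Hence

$$E\,\frac{f_3-\delta}{A_3}=\frac14\cdot\frac{-1/8}{1/2}+\frac14\cdot\frac{1/8}{3/8}=\frac1{48}.$$

Near $\theta$, this coordinate of $u$ is bounded and Lipschitz in $\lambda$, uniformly in the data. By Lemma 1(b) in Appendix A, its U-statistic tends in probability to $1/48$ along every consistent sequence. Thus (6) has no consistent root, and unbiasedness must remain a hypothesis in any proof of the theorem.

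### 4.2. A Doubly Robust Estimator

The bias disappears if the equation for $\delta$ is left unweighted. Let $\psi(\eta,\gamma)$ be a kernel used to fit the two working models, with the same dimension as $(\eta,\gamma)$. Put $u=(\psi^\top,f_3-t)^\top$.

**Corollary 1.** *Suppose that $E\psi(\eta^*,\gamma^*)=0$ and that at least one working model is correct at $(\eta^*,\gamma^*)$. Let $\theta=(\eta^*,\gamma^*,\delta)$. If $E|u(\theta)|^2<\infty$, (C2) holds and $B=E\,\partial u(\theta)$ is invertible, then both conclusions of Theorem 1 hold for the equation $\mathbb U_nu(\lambda)=0$.*

*Proof.* Let $\pi_i^0$ and $g_{ij}^0$ be the true conditional means. Ignorability and independence of subjects give

$$E(\phi_{ij}\mid\mathbf w_i,\mathbf w_j)-g^0_{ij}=\left\{\frac{\pi_i^0(1-\pi_j^0)}{\pi_i(1-\pi_j)}-1\right\}(g^0_{ij}-g_{ij}).$$

One factor vanishes, so $Ef_3=\delta$ and $Eu(\theta)=0$. The proof of Theorem 1 now applies with $m=1$, $u_1=u$ and $C_1=B^{-1}$, since in that case it does not use the form (5). ∎

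## 5. Discussion

The usual treatment of $\widehat\alpha$, even when combined with the contraction results of [7–9], requires:

* control of the Jacobian jointly in $(\lambda,a)$;
* a Taylor expansion in $a$;
* a locally uniform law of large numbers for the derivative in $a$;
* a proof that this derivative has mean zero;
* a $\sqrt n$ rate for $\widehat\alpha$.

Identity (10) below replaces all five. It also makes the two comparison estimates of [10] unnecessary in this setting. Known and estimated correlations are handled together, and part 1 of the theorem does not require $\widehat\alpha$ to converge.

For known $\alpha$, the proof reduces to the classical contraction argument, for which we claim no novelty. The reduction uses the fact that $R(a)$ is common to all pairs, as it is in [4]. It need not apply to working correlations that vary with the covariates.

## Appendix A

Part 1 relates our conditions to those of [4]. Part 2 proves the two classical facts about U-statistics that we use. Part 3 proves Theorem 1.

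### 1. Verification of (C1)–(C3)

The proof in [4] states or uses the following assumptions:

* Model (4) holds.
* Near $(\theta,\alpha)$, $u$ has finite variance and continuous second derivatives bounded by a square-integrable kernel $H$.
* The mean Jacobian at $(\theta,\alpha)$ exists and is invertible.
* The working correlation is smooth, and $\widehat\alpha$ equals $\alpha$ or is $\sqrt n$-consistent.

Take $N$ and $\mathcal A$ to be small balls, with $\mathcal A=\{\alpha\}$ if $\alpha$ is known. Since $DV^{-1}$ depends on the data only through the covariates, (4) gives (C1). For a constant $c$, the mean value inequality gives

$$|\partial u(\lambda,a)-\partial u(\theta,\alpha)|\le cH\,(|\lambda-\theta|+|a-\alpha|).$$

This yields (C2) and continuity of $B(a)$ at $\alpha$. Hence (C3) holds once $\mathcal A$ is small enough.

Finally, $\partial u-DV^{-1}M^\top$ is linear in $S$, with coefficients depending on the data only through the covariates. By (4), its conditional mean at $\theta$ is zero. Thus $B(\alpha)=E(DV^{-1}M^\top)$.

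### 2. Two Classical Facts

**Lemma 1** (Hoeffding [13, 14]). *Let $k$ be a kernel.*

*(a) If $Ek=0$ and $E|k|^2<\infty$, then $\sqrt n\,\mathbb U_nk\to_dN(0,4\,Var\,k_1(X_1))$, where $k_1(x)=Ek(x,X_2)$.*

*(b) If $E|k|<\infty$, then $E|\mathbb U_nk-Ek|\to0$.*

*Proof.* (a) The kernel $k_2(x,x')=k(x,x')-k_1(x)-k_1(x')$ has conditional mean zero given either argument. Its values on distinct pairs are therefore uncorrelated, so

$$\mathbb U_nk=\frac2n\sum_{i=1}^nk_1(X_i)+\mathbb U_nk_2,\qquad E|\mathbb U_nk_2|^2=\binom n2^{-1}E|k_2|^2. \tag{9}$$

The ordinary central limit theorem gives the claim.

(b) Work entrywise. For bounded $k$, apply (9) to $k-Ek$ to get convergence in $L^2$. In general, replacing $k$ by $kI(|k|\le\tau)$ changes $E|\mathbb U_nk-Ek|$ by at most $2E\{|k|I(|k|>\tau)\}$. This bound does not depend on $n$ and tends to zero as $\tau\to\infty$. ∎

### 3. Proof of Theorem 1

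Changing $\widehat\alpha$ on an event of vanishing probability, we may assume $\widehat\alpha\in\mathcal A$.

Choose $a_1=\alpha,a_2,\dots,a_m\in\mathcal A$ so that the matrices $R(a_l)^{-1}$ form a basis of the span of $\{R(a)^{-1}:a\in\mathcal A\}$. Write $R(a)^{-1}=\sum_lc_l(a)R(a_l)^{-1}$. The coordinates $c_l(a)$ are linear in $R(a)^{-1}$, so by (C3) they are bounded, and continuous at $\alpha$. Put $u_l(\lambda)=u(\lambda,a_l)$ and $B_l=B(a_l)$. By (5),

$$u(\lambda,a)=\sum_{l=1}^mc_l(a)\,u_l(\lambda),\qquad B(a)=\sum_{l=1}^mc_l(a)B_l. \tag{10}$$

The random matrices $C_l=c_l(\widehat\alpha)B(\widehat\alpha)^{-1}$ are bounded in norm by a constant $\kappa$, and $\sum_lC_lB_l=I$. The roots of (6) are exactly the fixed points of

$$T(\lambda)=\lambda-\sum_{l}C_l\,\mathbb U_nu_l(\lambda). \tag{11}$$

#### 3.1. Consistency

Take numbers $r_n\to0$ with $\sqrt n\,r_n\to\infty$. Let $K_n$ be the closed ball of radius $r_n$ about $\theta$, which lies in $N$ for large $n$. Put

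$$d_n=|T(\theta)-\theta|,\qquad L_n=\sup_{\lambda\in K_n}|\partial T(\lambda)|.$$

By (C1) and Lemma 1(a), $d_n=O_p(n^{-1/2})$. Since $\partial T(\lambda)=\sum_lC_l\{B_l-\mathbb U_n\partial u_l(\lambda)\}$,

$$EL_n\le\kappa\sum_l\Big\{E|\mathbb U_n\partial u_l(\theta)-B_l|+E\sup_{\lambda\in K_n}|\partial u_l(\lambda)-\partial u_l(\theta)|\Big\}\to0. \tag{12}$$

The first term tends to zero by Lemma 1(b), and the second by (C2) and dominated convergence.

Thus the event $G_n=\{L_n\le1/2,\ d_n\le r_n/2\}$ has probability tending to one. On $G_n$, the map $T$ is $L_n$-Lipschitz on $K_n$, and

$$|T(\lambda)-\theta|\le d_n+\tfrac12|\lambda-\theta|\le r_n\qquad(\lambda\in K_n). \tag{13}$$

So $T$ is a contraction of a closed ball into itself. By Banach's theorem it has exactly one fixed point $\widehat\theta$ there. This point is the limit of the iterates $T^k(\theta)$ and is therefore measurable. Off $G_n$, give $\widehat\theta$ any fixed value. Taking $\lambda=\widehat\theta$ in (13) gives $|\widehat\theta-\theta|\le2d_n$ on $G_n$. Hence $\widehat\theta-\theta=O_p(n^{-1/2})$.

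Any two consistent sequences of roots lie in $K_n$ with probability tending to one if $r_n\to0$ slowly enough. By uniqueness of the fixed point, they agree with probability tending to one. This proves part 1.

#### 3.2. Asymptotic Normality

On $G_n$ we have $|\widehat\theta-T(\theta)|=|T(\widehat\theta)-T(\theta)|\le2L_nd_n$, which is $o_p(n^{-1/2})$. By (11),

$$\sqrt n(\widehat\theta-\theta)=-\sum_lC_l\,\sqrt n\,\mathbb U_nu_l(\theta)+o_p(1). \tag{14}$$

If $\widehat\alpha\to_p\alpha$, then $(c_1(\widehat\alpha),\dots,c_m(\widehat\alpha))\to_p(1,0,\dots,0)$. By (10), $C_1\to_pB^{-1}$ and $C_l\to_p0$ for $l>1$. By Lemma 1(a), every $\sqrt n\,\mathbb U_nu_l(\theta)$ is $O_p(1)$, and the first converges in distribution to $N(0,4\Sigma)$. Slutsky's theorem gives (7). ∎

## References

[1] P. Wu, Y. Han, T. Chen and X. M. Tu, Causal inference for Mann–Whitney–Wilcoxon rank sum and other nonparametric statistics, *Stat. Med.* 33 (2014), 1261–1271.

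[2] L. Mao, On causal estimation using U-statistics, *Biometrika* 105 (2018), 215–220.

[3] Z. Zhang, S. Ma, C. Shen and C. Liu, Estimating Mann–Whitney-type causal effects, *Int. Stat. Rev.* 87 (2019), 514–530.

[4] R. Chen, T. Lin, L. Liu, et al., A doubly robust estimator for the Mann Whitney Wilcoxon rank sum test when applied for causal inference in observational studies, arXiv:2403.06783 (2024).

[5] J. Kowalski and X. M. Tu, *Modern Applied U-Statistics*, Wiley, 2007.

[6] K.-Y. Liang and S. L. Zeger, Longitudinal data analysis using generalized linear models, *Biometrika* 73 (1986), 13–22.

[7] K.-H. Yuan and R. I. Jennrich, Asymptotics of estimating equations under natural conditions, *J. Multivariate Anal.* 65 (1998), 245–260.

[8] J. Jacod and M. Sørensen, A review of asymptotic theory of estimating functions, *Stat. Inference Stoch. Process.* 21 (2018), 415–434; arXiv:1711.10900.

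[9] A. K. Kuchibhotla, Deterministic inequalities for smooth M-estimators, arXiv:1809.05172 (2018).

[10] R. M. Balan and I. Schiopu-Kratina, Asymptotic results with generalized estimating equations for longitudinal data, *Ann. Statist.* 33 (2005), 522–541.

[11] A. Qu, B. G. Lindsay and B. Li, Improving generalised estimating equations using quadratic inference functions, *Biometrika* 87 (2000), 823–836.

[12] L. P. Hansen, Large sample properties of generalized method of moments estimators, *Econometrica* 50 (1982), 1029–1054.

[13] W. Hoeffding, A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.* 19 (1948), 293–325.

[14] W. Hoeffding, The strong law of large numbers for U-statistics, Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.
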